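# An $O(\log^3 n)$ Competitive Ratio for Asymmetric Traveling Salesman Paths with Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ vertices with non-negative arc lengths that obey the asymmetric triangle inequality. Chekuri and Pál showed that any partial $s$-$t$ path can be extended to a spanning path, without reordering its vertices, at an extra cost of at most twice the optimum. Their extension adds all missing vertices at once. We ask what happens when the vertices arrive one at a time and each must be inserted irrevocably. If the arrival order is uniformly random, we give a deterministic polynomial time algorithm whose path is within a factor $O(\log^3 n)$ of the optimum, in expectation and with high probability. We know of no earlier ratio better than the trivial $O(n)$, even for tours. The result also holds when some vertices are given in advance and must be visited in a prescribed order. Conversely, every online algorithm has ratio $\Omega(\sqrt n)$ under adversarial arrivals and $\Omega(\sqrt{\log n})$ under random arrivals.

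**ACM Classification:** F.2.2, G.2.2

**AMS Classification:** 68W27, 68W25, 90C27

**Key words and phrases:** online algorithm, random order, asymmetric traveling salesman path, insertion, augmentation lemma

## 1 Introduction

In the asymmetric traveling salesman path problem (ATSPP) the input is a set $V$ of $n$ vertices, two of which are called $s$ and $t$, together with finite lengths $\ell(u,v)\ge 0$ satisfying $\ell(u,w)\le \ell(u,v)+\ell(v,w)$. The task is to find a shortest $s$-$t$ path through all of $V$. We write OPT for its length. The case $s=t$ is the tour problem ATSP.

Chekuri and Pál [4] obtained the first logarithmic approximation for ATSPP by repeatedly *extending* a partial path, that is, by adding vertices while keeping the order of those already present. Their augmentation lemma says that no partial path is a serious mistake: it can always be completed using new arcs of total length at most $2\cdot\mathrm{OPT}$. The completion is chosen with all missing vertices in view. This paper asks whether extension remains cheap when they are revealed one by one.

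In *online ATSPP* we start with the path $(s,t)$. The other vertices arrive in sequence, each with its distances to and from the vertices already known. Each must be inserted into the current path before the next one arrives. An algorithm is *$c$-competitive* if on every instance the expected length of its final path is at most $c\cdot\mathrm{OPT}$.

A ratio of $O(n)$ is trivial. For any new vertex $v$, some arc $(u,u')$ of the current path has $u,v,u'$ in this order on an optimum path, and inserting $v$ there costs at most OPT. For symmetric lengths, insertion at the cheapest position gives tours within $O(\log n)$ of the optimum in any arrival order [13]. For asymmetric lengths we are not aware of any earlier bound better than the trivial one, with either adversarial or random arrivals. We prove the following.

**Theorem 1.1.** *Online ATSPP has a deterministic polynomial time algorithm that is $O(\log^3 n)$-competitive when the arrival order is uniformly random. Its path has length $O(\log^3 n)\cdot\mathrm{OPT}$ with probability at least $1-n^{-3}$. The algorithm need not know $n$.*

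In the *path-constrained* problem of [4], an initial $s$-$t$ path $P_0$ is part of the input, and OPT is the length of a shortest spanning extension of $P_0$. In the online version $P_0$ is known at the start and the remaining vertices arrive.

**Theorem 1.2.** *The guarantees of Theorem 1.1 hold for path-constrained online ATSPP with uniformly random arrivals.*

Some assumption on the order is needed for a polylogarithmic ratio, and random order does not allow a constant one.

**Theorem 1.3.** *Every online algorithm for ATSPP or ATSP has competitive ratio $\Omega(\sqrt n)$ if an oblivious adversary chooses the arrival order, and $\Omega(\sqrt{\log n})$ if the order is uniformly random. This holds for randomized algorithms with unlimited running time, and for lengths in $\{0,1\}$.*

**Tours vs paths:** With symmetric lengths and random order, a new vertex is typically close to an earlier one and can be placed beside it. With asymmetric lengths it needs a suitable predecessor *and* a suitable successor, and these must be consecutive on our path.

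We reserve such pairs in advance. Take a near-optimal path through the early arrivals and cut it into subpaths of $2^d$ arcs, for every $d$. We call these subpaths *windows*. A later vertex fits a window if it can be visited between the window's endpoints at no more than the window's length. Windows of any one size may be unable to accommodate the later vertices. Our first main lemma shows that all sizes together can, with only $O(\log n)$ vertices per window. So whenever the number of arrivals doubles, the new vertices can be placed online on $O(\log^2 n)$ short $s$-$t$ paths. If $s=t$ we concatenate these paths and are done.

If $s\ne t$, concatenation can be arbitrarily expensive. Feige and Singh [7] merge $s$-$t$ paths by an offline dynamic program, but ours are still growing when they have to be merged. Our second ingredient is a *backbone* path, built online, that detects the regions where going back is affordable. Inside these regions we attach closed walks to the backbone. Vertices outside them join the backbone itself, whose length stays below $10\cdot\mathrm{OPT}$ in every arrival order.

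**Related Work:** Offline ATSPP has a constant factor approximation by [14] and [7]; see [15, 11] for recent progress. Frieze, Galbiati and Maffioli [8] showed that several classical heuristics have ratio $\Omega(n)$ on asymmetric instances.

The closest work on asymmetric lengths is that of Christalla, Puhlmann and Traub [5] on the a priori problem, in which one tour is fixed in advance and then shortcut to a random subset of the vertices. They show that such a tour can lose a factor $\Omega(n^{1/4}/\log n)$ against the optimum tour of the subset. Theorem 1.1 shows that the loss is only polylogarithmic if positions may be chosen as the vertices appear in random order. Dyadic subdivisions of a path also occur in [5], inside a dynamic program.

A different online model places points of a *symmetric* metric into the cells of an array [1]. Hermansen, Platanos and Tolias [10] give an $O(\log n)$ ratio for it under random arrivals, by projecting each point to its nearest sample point. Yoneda and Yoneda [16] show that random order also helps greatly in online graph coloring.

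Several standard ideas enter our proofs. The union bound in Lemma 3.1 is the Occam argument from learning theory [2]. Corollary 3.2 uses the exponential potential method of stochastic load balancing [6, 9]. The backbone insertion rule is the one used to prove that tournaments have Hamiltonian paths [12]. We twice cover a path by intervals that overlap at most two deep, as is done in the augmentation lemma of [4]. The instance for Theorem 1.3 is a randomized form of Szemerédi's construction for online chain partitioning (see [3]).

## 2 Preliminaries

We prove Theorems 1.1 and 1.2 together; for the former, $P_0=(s,t)$. If $s=t$ we split this vertex into two copies at distance zero. Let $U=V\setminus V(P_0)$ be the set of arriving vertices, and fix a shortest spanning extension $P^*$ of $P_0$. We assume $n\ge3$. Logarithms are binary unless written $\ln$.

The *round-trip distance* $\rho(u,v)=\ell(u,v)+\ell(v,u)$ is symmetric and obeys the triangle inequality. The *ball* with center $c$ and radius $\gamma$ is $\{v\in V:\rho(c,v)\le\gamma\}$. For $Y\subseteq V$, let $\mathrm{opt}(a,b,Y)$ be the length of a shortest walk from $a$ to $b$ that visits $Y$. We use one offline result.

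**Theorem 2.1** ([14, 7]). *There are a constant $\alpha$ and a deterministic polynomial time algorithm that, given $a$, $b$ and $Y$, finds a path from $a$ to $b$ (a tour if $a=b$) on the vertex set $Y\cup\{a,b\}$ of length at most $\alpha\cdot\mathrm{opt}(a,b,Y)$.*

If $u$ comes before $v$ on a path $P$, let $P[u,v]$ be the subpath between them. Call it *heavy* if $\ell(v,u)\le\ell(P[u,v])$. Delete from $P$ every arc that lies in no heavy subpath. The remaining subpaths, some of which may be single vertices, are the *blocks* of $P$.

**Lemma 2.2.** *Let $P$ be a path.*

*(a) If $u$ comes before $v$ and they lie in different blocks, then $\ell(v,u)>\ell(P[u,v])\ge\ell(u,v)$.*

*(b) If $u$ and $v$ lie in the same block $I$, then $\rho(u,v)\le4\ell(I)$.*

*(c) If $P'$ extends $P$, then the vertices of each block of $P$ lie in a single block of $P'$.*

*Proof.* In (a), the subpath $P[u,v]$ is not heavy. For (b), take a minimal family of heavy subpaths that covers the arcs of $I$. By minimality, no arc is covered three times. Close each member into a cycle by the arc from its last vertex to its first; this at most doubles its length. The cycles form a connected Eulerian multigraph on $V(I)$ of length at most $4\ell(I)$, and an Euler tour of it passes through $u$ and $v$. For (c), extension cannot shorten the subpath between two given vertices, so heavy subpaths stay heavy. □

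## 3 Window Lemma

Let $N$ be a power of two with $2N<|U|$. *Phase $N$* consists of the arrivals numbered $2N+1,\dots,\min(4N,|U|)$. Its *sample* $S$ is the set of the first $N$ arrivals. The procedure of this section deliberately ignores arrivals $N+1,\dots,2N$.

Fix $a,b\in V$ and $Y\subseteq V$, independently of the arrival order. Apply Theorem 2.1 to $a$, $b$ and $S\cap Y$. The result $Q$ has $m\le N+1$ arcs, and $\ell(Q)\le\alpha\cdot\mathrm{opt}(a,b,Y)$.

For $d=0,1,\dots,\lceil\log m\rceil$, cut $Q$ into consecutive subpaths of $2^d$ arcs each, the last one possibly shorter. These are the *windows of level $d$*. The top level has the single window $Q$. A window of positive level is the concatenation of one or two windows of the level below, its *children*. The *region* of a window $e$ running from $x$ to $y$ is
$$\{v\in V:\ \ell(x,v)+\ell(v,y)\le\ell(e)\}.$$
By the triangle inequality it contains every vertex of $e$. We add one *spare* window whose region is all of $V$. Altogether there are at most $3m+2\le n^2$ windows.

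**Lemma 3.1.** *Let $\lambda=\lceil 12(|U|/N)\ln n\rceil$. With probability at least $1-2n^{-8}$ over $S$, there is a map $\varphi$ from $(Y\cap U)\setminus S$ to the windows such that each $v$ lies in the region of $\varphi(v)$, and no window has more than $\lambda$ preimages.*

The map involves vertices that have not arrived, so it will be used only in the analysis.

*Proof.* Let $\mathcal R$ consist of all singletons and all sets $\{v:\ell(x,v)+\ell(v,y)\le\beta\}$ with $x,y\in V$ and $\beta$ real. This family does not depend on $S$. For fixed $x,y$ the sets are nested, so $|\mathcal R|\le n^2(n+1)+n\le n^4$. We first show that the following holds with the stated probability.

(∗) For every $h\ge1$, any $h$ members of $\mathcal R$ that cover $S\cap Y$ also cover all but at most $\lambda h$ vertices of $Y\cap U$.

Fix $h$ members that leave a set $Z\subseteq Y\cap U$ uncovered, with $|Z|>\lambda h$. They cover $S\cap Y$ only if $S$ misses $Z$. This has probability at most $e^{-|Z|N/|U|}\le n^{-12h}$. Hence (∗) fails with probability at most $\sum_{h\ge1}n^{4h}n^{-12h}\le2n^{-8}$.

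Now assume (∗); we verify Hall's condition. Let $X\subseteq(Y\cap U)\setminus S$ be nonempty. Call a window *touched* if its region meets $X$, and let $k$ be the number of touched windows other than the spare one. We must show that $|X|\le\lambda(k+1)$.

Start with the partition of $Q$ whose only part is the top window. As long as some part is a touched window of positive level, replace it by its children. Each replacement uses a different touched window and adds at most one part. So we end with at most $k+1$ parts, each of which is untouched or a single arc.

For each untouched part, select its region. For each touched part, select the singleton consisting of its head if this vertex is in $S$, and the empty set otherwise. The selected sets belong to $\mathcal R$. They cover $S\cap Y$, because every vertex of $S\cap Y$ is the head of an arc of $Q$. None of them meets $X$. Therefore (∗) gives $|X|\le\lambda(k+1)$, and Hall's theorem with capacities yields $\varphi$. □

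The procedure $\mathrm{LANES}(a,b,Y)$ examines the arrivals of the phase in order. It gives each one that belongs to $Y$ to a least loaded window whose region contains it, breaking ties by a fixed rule. The *load* of a window is the number of vertices given to it so far.

*Lane $(d,j)$* consists of the $j$-th vertex given to each window of level $d$, where there is one, listed in the order of the windows. Each vertex given to the spare window forms a lane by itself. Thus lanes change only by insertions. The *length* of a lane is that of the walk from $a$ through its vertices to $b$.

**Corollary 3.2.** *Every lane has length at most $\alpha\cdot\mathrm{opt}(a,b,Y)$. With probability at least $1-n^{-7}$, the procedure creates only $O(\log^2 n)$ nonempty lanes.*

*Proof.* For each vertex $v$ of lane $(d,j)$, replace its window in $Q$ by the two arcs through $v$. This does not lengthen $Q$, and the lane is a shortcut of the result. A lane of the spare window has length $\ell(a,v)+\ell(v,b)\le\mathrm{opt}(a,b,Y)$.

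For the second statement, fix a sample $S$ for which $\varphi$ exists, and let $\Phi=\sum_e2^{\mathrm{load}(e)}$. Initially $\Phi\le n^2$. Condition on $S$ and on the arrivals of the phase so far. These determine $\Phi$, and the next arrival is uniform among all other vertices of $U$. Because the $N$ ignored arrivals are among these, their number is at least $\max(N,|U|-3N)\ge|U|/4$.

An arrival $v\in Y$ raises $\Phi$ by at most $2^{\mathrm{load}(\varphi(v))}$, and other arrivals leave it unchanged. So the expected increase is at most
$$\frac{4}{|U|}\cdot\lambda\Phi\le\frac{52\ln n}{N}\,\Phi .$$
The phase has at most $2N$ arrivals, so at its end $\mathbb E[\Phi]\le n^2\cdot n^{104}$. By Markov's inequality, all loads are at most $114\log n$ except with probability $n^{-8}$. There are $O(\log n)$ levels, which gives $O(\log^2n)$ lanes. The total failure probability is at most $3n^{-8}\le n^{-7}$. □

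This already proves Theorem 1.1 for tours. Run $\mathrm{LANES}(s,s,V)$ in each of the at most $\log n$ phases, give the first two arrivals lanes of their own, and concatenate all lanes in order of creation.

## 4 Algorithm for online ATSPP

The algorithm maintains an $s$-$t$ path $R$, the *backbone*, which is initially $P_0$. It also maintains a set of *detours*. A detour is a closed walk that leaves a backbone vertex $c\ne t$, visits some non-backbone vertices, and returns to $c$. The output path follows $R$, and after each vertex $c$ it lists the vertices of the detours at $c$, taking the detours in order of creation. The backbone and the detours change only by insertions, so the output path does too. Its length is at most $\ell(R)$ plus the total length of the detours.

**Balls.** A block $I$ of $R$ with positive length has *scale* $r$ if $r$ is an integer power of two and $r\le\ell(I)<2r$. We inspect the blocks at the start and after every change to $R$. If a block of scale $r$ contains no earlier seed of scale $r$, we declare it a *seed* of scale $r$. We then *open* the ball of radius $10r$ centered at its first vertex. At later times the seed is identified with the subpath of $R$ between its two end vertices.

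By Lemma 2.2(c), a seed always lies within one block. Hence seeds of the same scale are vertex-disjoint. Each has length at least $r$, so a block of scale $r$ contains exactly one seed of that scale. The ball of this seed is the block's *current* ball. A ball is current from its opening until the block containing its seed reaches a larger scale. The radii of the current balls sum to at most $10\,\ell(R)$.

**Vertices outside the current balls.** Suppose the new vertex $v$ lies in no current ball. Let $u$ be the last vertex of $R$ other than $t$ with $\ell(u,v)\le\ell(v,u)$, and let $u=s$ if there is none. Insert $v$ into $R$ immediately after $u$.

Otherwise choose a current ball $B$ that contains $v$, and let $c$ be its center. If $v$ is one of the first two arrivals, create the *round trip* $(c,v,c)$ as a new detour. If not, $v$ arrives in some phase $N$. A ball is *young* in this phase if it was opened during the phase, and *old* if it was current just after arrival $2N$. The ball $B$ is one or the other.

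**Young balls.** For a young ball $B$ we run $\mathrm{LANES}(c,c,B)$ on all arrivals of the phase, replaying those that preceded the opening of $B$. Each lane has a corresponding detour at $c$. It contains, in lane order, those vertices of the lane for which $B$ was chosen. We insert $v$ into the detour of its lane.

**Old balls.** All old balls share a single run of $\mathrm{LANES}(s,t,V)$ on all arrivals of the phase. At the start of the phase we prepare each level $d$ as follows. Let its windows be $e_1,e_2,\dots$, where $e_p$ runs from $x_{p-1}$ to $x_p$. An index $p$ is *near* an old ball with center $z$ and radius $\gamma$ if
$$\ell(x_{p-1},z)+\ell(z,x_p)\le\ell(e_p)+\gamma. \tag{1}$$
If some vertex of the ball lies in the region of $e_p$, then $p$ is near the ball, by the triangle inequality.

The *interior* of the ball is the set of indices strictly between its least and its greatest near index; it may be empty. Choose a minimal family $\mathcal F_d$ of old balls whose interiors cover the interiors of all old balls. Give each covered index an *owner*, a member of $\mathcal F_d$ whose interior contains it.

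Now suppose $B$ is old, and the run puts $v$ in window $e_p$ and lane $(d,j)$. If $p$ has an owner $B'$, we insert $v$ into a detour labeled $(N,d,j,B')$ at the center of $B'$, in which vertices are sorted by window index. If $p$ has no owner, or if $v$ was given to the spare window, we create the round trip $(c,v,c)$.

### 4.1 Bounding the cost

The three claims below hold for every arrival order.

**Claim 4.1.** *At all times $\ell(R)\le10\cdot\mathrm{OPT}$.*

*Proof.* We first show that $R$ visits the blocks of $P^*$ in their order on $P^*$. This is true of $P_0$, since $P^*$ extends it. Suppose $v$ is inserted between $u$ and $u'$. Either $u=s$ or $\ell(u,v)\le\ell(v,u)$, so by Lemma 2.2(a) the block of $u$ is not later than that of $v$. Either $u'=t$ or $\ell(u',v)>\ell(v,u')$, so the block of $u'$ is not earlier than that of $v$. The order is therefore preserved.

It follows that the backbone vertices in a block $J$ of $P^*$ form a subpath $R_J$, possibly empty. Initially $\ell(R_J)\le\ell(J)$. Inserting a vertex of $J$ raises $\ell(R_J)$ by at most its round-trip distance to a neighbor on $R_J$. This is at most $4\ell(J)$ by Lemma 2.2(b).

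Suppose that $\ell(R_J)>4\ell(J)$ at some time. Then $R_J$ is heavy, again by Lemma 2.2(b). So it lies in a block $I$ of $R$ with $\ell(I)>4\ell(J)$. Let $r$ be the scale of $I$, let $c$ be the center of its current ball, and let $w$ be a vertex of $R_J$. Every $v\in J$ satisfies
$$\rho(c,v)\le\rho(c,w)+\rho(w,v)\le4\ell(I)+4\ell(J)<5\ell(I)<10r .$$
Hence no vertex of $J$ joins the backbone at such a time. We conclude that $\ell(R_J)\le8\ell(J)$ always.

Every remaining arc $(u,u')$ of $R$ goes from a block of $P^*$ to a later one, and $\ell(u,u')\le\ell(P^*[u,u'])$. Two of these subpaths of $P^*$ can share an arc only if they come from the arcs of $R$ that enter and leave the same $R_J$. So their total length is at most $2\cdot\mathrm{OPT}$. □

In particular, the radii of the balls that are current at any one time sum to at most $100\cdot\mathrm{OPT}$. For an opened ball $B$ with center $c$, write $\tau(B)=\mathrm{opt}(c,c,B)$.

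**Claim 4.2.** *The sum of $\tau(B)$ over all opened balls of one scale is at most $280\cdot\mathrm{OPT}$. The sum over all opened balls is $O(\log n)\cdot\mathrm{OPT}$.*

*Proof.* Let $I_1,\dots,I_q$ be the seeds of scale $r$, in their order on the final backbone. Let $c_i$ and $B_i$ be their centers and balls. The seeds are disjoint, so $qr\le10\cdot\mathrm{OPT}$ by Claim 4.1.

Fix $i<j$, and consider the moment when the last of $I_i,\dots,I_j$ was declared a seed; call that seed $I_k$. At this moment $I_k$ is a block. A block containing both $c_i$ and $c_j$ would contain $c_k$, and so would equal $I_k$. This is impossible because the seeds are disjoint. Lemma 2.2(a) therefore gives $\ell(c_j,c_i)>\ell(R[c_i,c_j])\ge(j-i)r$. Consequently
$$\ell(x,y)>(j-i-20)\,r\qquad\text{for all }x\in B_j,\ y\in B_i .$$

Split the balls into 40 classes according to their index modulo 40. Consider one class and renumber it as $B_1,\dots,B_{q'}$. Now
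$$\ell(x,y)>20r(j-i)\qquad\text{for all }x\in B_j,\ y\in B_i,\ i<j. \tag{2}$$
In particular these balls are disjoint. Shortcut $P^*$ to their union. A *visit* to $B_k$ is a maximal subpath of the shortcut path that stays in $B_k$. Closing each visit through the center costs at most $20r$. So $\tau(B_k)$ is at most the total length of its visits plus $20r$ times their number.

Between two consecutive visits to $B_k$ there is an arc from some $B_j$ to some $B_i$ with $j\ge k\ge i$ and $j>i$. Charge the $20r$ of the later visit to that arc. An arc from $B_j$ to $B_i$ is charged at most $j-i+1\le2(j-i)$ times. By (2), its total charge is at most twice its length. Only first visits remain uncharged, so the class contributes at most $2\cdot\mathrm{OPT}+20rq'$. Summing over the classes gives $80\cdot\mathrm{OPT}+20rq\le280\cdot\mathrm{OPT}$.

Every scale that occurs is at most $10\cdot\mathrm{OPT}$, so only $O(\log n)$ of them are at least $\mathrm{OPT}/n^2$. A smaller scale $r$ has at most $n$ balls, each with $\tau(B)\le10rn$. Summing the geometric series, the smaller scales contribute at most $20\cdot\mathrm{OPT}$ in all. □

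**Claim 4.3.** *In any phase, the detours created for old balls from one lane of $\mathrm{LANES}(s,t,V)$ have total length at most $(4\alpha+400)\cdot\mathrm{OPT}$.*

*Proof.* Let $\Gamma\le100\cdot\mathrm{OPT}$ be the sum of the radii of the old balls. A lane of the spare window yields at most one round trip, of length at most $\Gamma$. So consider a lane $(d,j)$.

Let $B'\in\mathcal F_d$ have center $z$, radius $\gamma$, and least and greatest near indices $f$ and $g$. Consider the closed walk that goes from $z$ to $x_f$, traverses the windows $e_{f+1},\dots,e_{g-1}$, and returns from $x_{g-1}$ to $z$. Replace each of these windows that has a vertex in the lane by the two arcs through that vertex. The detour $(N,d,j,B')$ is a shortcut of the result. By (1) for $f$ and $g$, its length is at most
$$2\gamma+\sum_{p=f}^{g}\ell(e_p).$$

Since $\mathcal F_d$ is minimal, each index lies in at most two of its interiors, and no two of its members have the same $f$ or the same $g$. Each $\ell(e_p)$ is thus counted at most four times. These detours have total length at most $4\ell(Q)+2\Gamma$, and $\ell(Q)\le\alpha\cdot\mathrm{OPT}$.

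If a vertex of the lane gets a round trip in an old ball $B$, its window index is near $B$ but not in the interior of $B$. There are at most two such indices, and the lane has at most one vertex in each window. The round trips therefore cost at most $2\Gamma$. □

*Proof of Theorems 1.1 and 1.2.* The balls opened by the algorithm depend on the arrival order. However, balls with a common center are nested, so there are at most $n^2$ possible pairs $(c,B)$. The run of $\mathrm{LANES}(c,c,B)$ depends only on this pair, the sample, and the arrivals of the phase. Apply Corollary 3.2 in every phase to all these pairs and to $(s,t,V)$. With probability at least $1-(n^2+1)n^{-7}\log n\ge1-n^{-3}$, every run has $O(\log^2n)$ lanes. Assume that this is so.

The backbone and the round trips of the first two arrivals cost $O(\mathrm{OPT})$. By Claim 4.3, the old balls cost $O(\log^2n)\cdot\mathrm{OPT}$ per phase, and there are at most $\log n$ phases. A ball $B$ is young in at most one phase, during which its detours cost $O(\log^2n)\cdot\alpha\,\tau(B)$. By Claim 4.2, these costs also sum to $O(\log^3n)\cdot\mathrm{OPT}$. This proves the high probability bound.

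In every arrival order there are at most $n$ nonempty detours, and each has length $O(\mathrm{OPT})$ by Corollary 3.2 and Claims 4.1–4.3. So the exceptional orders add only $O(\mathrm{OPT})$ to the expectation.

Finally, blocks are found by testing all pairs of backbone vertices. The algorithm of Theorem 2.1 is called once per phase and at most once per opened ball. All other steps are elementary. The running time is therefore polynomial, and no step uses $n$. □

## 5 Lower bounds

We prove Theorem 1.3 by giving a random instance on which every algorithm does badly in expectation.

Take $m^2$ points in an $m\times m$ array, numbered row by row. Independent fair coins declare each point *low* or *high*. For points $x$ and $y$, where $x$ has the smaller number, set

- $x<y$ if they are in the same row and $x$ is low;
- $y<x$ if they are in different rows and $x$ is high.

Otherwise they are incomparable.

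To check transitivity, suppose $a<b<c$. If $b<c$ holds by the second rule, then $c$ is high and lies in an earlier row than $b$. The row of $a$ is not earlier than that of $b$, so $a<c$. If $b<c$ holds by the first rule, then $b$ is low. So $a<b$ also holds by the first rule, and again $a<c$.

Add a least element $s$ and a greatest element $t$. Let $\ell(x,y)=0$ if $x\le y$, and $\ell(x,y)=1$ otherwise. Transitivity gives the triangle inequality. The low points of each row form a chain, and so do the high points of each column. Hence $\mathrm{OPT}\le2m$ for every outcome of the coins.

**Lemma 5.1.** *Replace each point by one or more copies at mutual distance zero, and fix an arrival order independently of the coins. Call a point a* record *if its first copy arrives before all copies of points with larger numbers. If there are $k$ records, then every online algorithm produces a path of expected length at least $k/8-1/2$.*

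*Proof.* Fix the algorithm's random bits. Shortcut its path to $s$, $t$ and the first copies of the records. This does not increase the length, and the shortcut path grows by inserting the records in order of their numbers.

A *run* is a maximal subpath of zero-length arcs; its vertices form a chain. Give the initial run a name. An insertion that leaves the length unchanged adds the new record to an existing run, which keeps its name. Any other insertion raises the length by some $\delta\in\{1,2\}$ and produces at most $\delta+1\le 2\delta$ new runs, which get new names. Color each record with the name of its run just after its insertion. Records of one color form a chain. A final path of length $L$ uses at most $1+2L$ colors.

When the first copy of a record $x$ arrives, all lengths revealed so far depend only on the coins of points with smaller numbers. So the color of $x$ is fixed before its own coin matters.

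Consider one row. Let $A$ be the number of colors seen so far on its low records, and let $A'\le A$ be the number of these colors also seen on its high records. Suppose the next record $x$ of the row gets color $\kappa$.

- If $\kappa$ is not counted in $A$, then with probability $1/2$ the point $x$ is low and $A$ increases.
- If $\kappa$ is counted in $A$, it is not yet counted in $A'$, because earlier high points of the row are incomparable with $x$. With probability $1/2$ the point $x$ is high and $A'$ increases.

At the end, $\mathbb E[A+A']$ is at least half the number of records in the row. So $\mathbb E[A]$ is at least a quarter of that number. Low points in different rows are incomparable and thus have different colors. The expected number of colors is therefore at least $k/4$, and $1+2\,\mathbb E[L]\ge k/4$. □

*Proof of Theorem 1.3.* For adversarial order, present one copy of each point, in order of number. Then $n=m^2+2$ and $k=m^2$. The expected length is $\Omega(m^2)$ while $\mathrm{OPT}\le2m$. Some outcome of the coins therefore gives ratio $\Omega(m)=\Omega(\sqrt n)$.

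For random order, give point number $p$ exactly $2^{m^2-p}$ copies, so that $n=2^{m^2}+1$. Each point has more copies than all later points together, and so is a record with probability at least $1/2$. Thus $\mathbb E[k]\ge m^2/2$, and the ratio is $\Omega(m)=\Omega(\sqrt{\log n})$.

Other values of $n$ are obtained by adding copies of $s$. For tours, replace $s$ and $t$ by a single vertex $s$ with $\ell(s,x)=0$ and $\ell(x,s)=1$ for every point $x$. This adds one to the length of every ordering of the points, so the same bounds follow. □

## 6 Conclusions

Extending a path one vertex at a time loses a polynomial factor when an adversary picks the order, and only a polylogarithmic factor when the order is random. Two gaps remain.

For random order, the best ratio lies between $\Omega(\sqrt{\log n})$ and $O(\log^3n)$. The three logarithms in our upper bound count the phases, the levels of windows, and the load of a window. We do not know whether any of them can be removed. The reduction from paths to tours in Section 4 adds no further logarithm.

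For adversarial order, the best ratio lies between $\Omega(\sqrt n)$ and $O(n)$. The coloring in the proof of Lemma 5.1 turns any insertion algorithm into an online chain partitioning algorithm. An improved upper bound would therefore carry over to that problem, with the ratio measured as a function of the number of points.
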